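\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,braket}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Select}{\textnormal{\textsc{Select}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Safe Quantum Linear Bandits via a Gap--Slack Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wu, and Lin proved that, with high probability, their quantum linear bandit algorithm QRS-COLTS satisfies unknown linear constraints at every query and has regret polylogarithmic in the horizon $T$. We give a simpler proof of this theorem, for the same algorithm with the same parameters. The existing analysis estimates how far an optimistic candidate is pulled back toward a safe baseline, transfers the candidate's uncertainty to the played action, and counts warm-up queries separately. Our proof needs none of these steps. It rests on one affine inequality between the reward gap and the constraint slack, checked at the two ends of a segment. Beyond elementary linear algebra and probability, it uses only the quantum mean estimator that the algorithm calls. The same inequality also analyzes a basis-exchange algorithm that has no regression or random perturbations and replaces the stage factor $\log^{3/2}T$ by $\log T$.
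\end{abstract}

\section{Introduction}\label{sec:intro}

A learner that must respect unknown constraints often cannot try the action it finds most promising. A common remedy is to start at an action known to be safe and move toward the promising one for as long as the data certify safety. The main task in analyzing such a learner is to bound the reward lost by stopping early.

We consider this task in the classical-action, coherent-feedback model of Zhang, Wu, and Lin~\cite{ZWL26}. The action set $\cA$ is a compact convex subset of the Euclidean unit ball of $\RR^d$. Each action $a$ has a random feedback vector $X(a)\in[0,1]^{m+1}$, consisting of a reward and $m$ constraint values, with mean
\[
 \mu(a)=\bigl(\ip{\theta^\star}{a},\ip{\phi_1^\star}{a},\dots,\ip{\phi_m^\star}{a}\bigr).
\]
The vectors $\theta^\star,\phi_1^\star,\dots,\phi_m^\star$ are unknown and have norm at most one. In each of $T$ queries, the learner picks a classical action $a$ and applies $\mathcal O_a$ or $\mathcal O_a^\dagger$, where
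\[
 \mathcal O_a\ket0\ket0=\sum_\omega\sqrt{\PP_a(\omega)}\,\ket\omega\ket{X(a,\omega)}
\]
and the feedback is written in binary.

Given known thresholds $\alpha_1,\dots,\alpha_m$, an action $a$ is \emph{safe} if $\ip{\phi_i^\star}{a}\le\alpha_i$ for every $i$. Let $a^\star$ be a safe action of largest mean reward $\mu^\star$. The \emph{gap} and the \emph{slacks} of a point $x$ are
\[
 \Delta(x)=\mu^\star-\ip{\theta^\star}{x},\qquad g_i(x)=\alpha_i-\ip{\phi_i^\star}{x},
\]
and $\Reg(T)$ is the sum of the gaps of the $T$ queried actions. The learner is given a baseline $u\in\cA$ whose slack $\Gamma=\min_i g_i(u)$ is positive but unknown. We write
\[
 \kappa=\Delta(u)/\Gamma\ge0.
\]

The main theorem of~\cite{ZWL26} shows that the algorithm QRS-COLTS is safe and has polylogarithmic regret in this model. Like the classical analysis it builds on~\cite{GS25}, its proof works by estimating where the learner stops on the way from $u$ to the candidate action. The stopping position does not appear in the final bound, which suggests a question:
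\begin{center}
\emph{Can the regret be bounded without estimating how far the learner moves?}
\end{center}

\subsection{Main results}

\paragraph{A simpler proof for QRS-COLTS.}
We answer this question affirmatively and reprove \cite[Theorems~1.4 and~B.14]{ZWL26} in full.

\begin{theorem}[Zhang--Wu--Lin; informal version of Theorem~\ref{thm:main}]\label{thm:informal}
With probability at least $1-3\delta$, every query of QRS-COLTS is safe and
\[
 \Reg(T)=\widetilde O\bigl(\sqrt{m+1}\,d^2\log^{3/2}(2T/\delta)\,(1+\kappa)\bigr).
\]
\end{theorem}

The new ingredient is Lemma~\ref{lem:gap}, whose short proof takes the place of five lemmas in the original regret analysis (Table~\ref{tab:compare}). It applies to all stages, so our explicit bound has no additive warm-up term. The remaining ingredients, a determinant bound and three high-probability events, are in substance those of~\cite{ZWL26}. We prove them here as well and assume no result of that paper.

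\paragraph{An algorithm without regression or sampling.}
Lemma~\ref{lem:gap} does not depend on the shape of the confidence sets. If one wants the guarantee of Theorem~\ref{thm:informal} from any algorithm with linear subproblems, it allows a still more elementary route.

\begin{theorem}[Basis exchange; informal version of Theorem~\ref{thm:exchange}]
There is an algorithm that solves at most $2d$ linear subproblems over $\cA$ in each of $O(d\log(2T))$ stages and, with probability at least $1-\delta$, makes only safe queries and has regret $\widetilde O(\sqrt{m+1}\,d^2\log(2T)\,(1+\kappa))$. The only hidden logarithms are those of the mean estimator.
\end{theorem}

The cost of this variant is computational, since QRS-COLTS solves only logarithmically many subproblems per stage.

\section{Related work}

\paragraph{Classical safe linear bandits.}
Scaling an optimistic action toward a safe one is due to Hutchinson, Turan, and Alizadeh~\cite{HTA24}, whose baseline is the origin and whose analysis starts from a lower bound on the scaling weight. Gangrade and Saligrama~\cite{GS25} treat a general baseline and introduce the coupled perturbations and resampling used in QRS-COLTS. Their two inequalities for the scaling weight are the model for the proof in~\cite{ZWL26}.

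Our argument is in the spirit of Lagrangian duality, where a gap-to-slack ratio is the classical bound on the multipliers under Slater's condition (see, e.g.,~\cite{NO09}). Pacchiano, Ghavamzadeh, and Bartlett~\cite{PGB24} inflate the reward bonus of their algorithm by a factor of the same form as our multiplier $1+2\kappa$. Here the multiplier occurs only in the proof.

\paragraph{Quantum linear bandits.}
Staged mean estimation, weighted ridge regression, and the determinant bound on the number of stages come from Wan et al.~\cite{WZL23}. Liu, Li, and Lui~\cite{LLL26} prove a lower bound of $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ without constraints. For the safe problem, the unrefereed report~\cite[Section~10.30.59]{Sen26} announces regret $\widetilde O(\sqrt{m+1}\,d^{3/2}\log T\,(1+\kappa))$ plus a warm-up term, by phased elimination with design-based estimates. We know that result only from its summary there. It concerns a different algorithm from QRS-COLTS, and its rate is better than both rates above, so we claim no new best rate.

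Our second algorithm combines the determinant-doubling exchange of Awerbuch and Kleinberg~\cite{AK08} with the confidence polytope with $2d$ vertices of Dani, Hayes, and Kakade~\cite{DHK08}.

\begin{table}[t]
\centering
\small
\caption{Ingredients of the two regret proofs for QRS-COLTS.}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Ingredient & In~\cite{ZWL26} & Here\\
\midrule
Gap of the candidate in terms of its width & Lemma B.8 & not needed\\
Scaling weight and transfer of the width & Lemmas B.9, B.10 & not needed\\
Number of warm-up queries & Lemma B.13 & not needed\\
Safety and gap of the played action & Lemmas B.7, B.11 & Lemma~\ref{lem:gap} (new gap argument)\\
Confidence, perturbation size, optimism & Lemmas B.3--B.6 & Lemma~\ref{lem:event} (standard)\\
Number of stages & Lemma B.12 & Lemma~\ref{lem:count} (standard)\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

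\paragraph{Notation.}
We write $[u,b]$ for the segment from $u$ to $b$, and $\|x\|_V=\sqrt{x^\top Vx}$ for positive definite $V$. The maps $\mu$, $\Delta$, and $g_i$ are defined on all of $\RR^d$ by their formulas. Let $d_\cA=\dim\operatorname{span}(\cA)$. We assume $d_\cA\ge1$, since otherwise $u$ is the only action. The notation $\widetilde O$ hides constants and polylogarithmic factors in $d,m,T,1/\delta$.

\subsection{Quantum mean estimation}

We use the following published result, in its case $L_2=1$.

\begin{theorem}[{Cornelissen, Hamoudi, and Jerbi~\cite[Theorem~3.3]{CHJ22}}]\label{thm:chj}
Let $Z(\omega)\in\RR^M$ be a random vector on a finite probability space with $\|Z\|_2\le1$. Suppose we can apply a unitary preparing $\sum_\omega\sqrt{\PP(\omega)}\ket\omega$, a unitary writing $Z(\omega)$ in binary, and their inverses. For $N\ge1$ and $\eta\in(0,1)$, a quantum algorithm estimates $\EE[Z]$ with $\ell_\infty$ error at most $\log(M/\eta)/N$, with probability at least $1-\eta$, using $N\cdot\operatorname{polylog}(N,M,1/\eta)$ calls.
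\end{theorem}

Fix $\delta\in(0,1)$ and put $\delta_s=6\delta/(\pi^2s^2)$, so that $\sum_s\delta_s=\delta$. Treating both registers of $\mathcal O_a\ket0\ket0$ as the sample label makes $\mathcal O_a$ the first unitary, and the second then needs no query. Let $D$ be the least power of two with $D\ge\sqrt{m+1}$. Apply Theorem~\ref{thm:chj} to $X(a)/D$ with $\eta=\delta_s$ and $N=\lceil Dn\log((m+1)/\delta_s)\rceil$, and multiply the output by $D$.

This gives a routine $\mathrm{QME}(a,n,s)$ whose output $y$ is \emph{accurate}, meaning $\|y-\mu(a)\|_\infty\le1/n$, with probability at least $1-\delta_s$. After padding, it makes a known number $q(n,s)$ of queries, with
\begin{equation}\label{eq:q}
 \sqrt{m+1}\,n\le q(n,s)\le\sqrt{m+1}\,n\,L(n,s)
\end{equation}
for some $L(n,s)\ge1$ polylogarithmic in $m,n,s,1/\delta$. Let $\bar L=\max_{n,s\le T}L(n,s)$. Considering $n\le T$ and $n>T$ separately, we get
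\begin{equation}\label{eq:cost}
 \min\{q(n,s),T\}\le\sqrt{m+1}\,\bar L\,n\qquad\text{for all }n\ge1,\ s\le T.
\end{equation}

\section{Technical overview}

QRS-COLTS runs in $O(d\log T)$ stages. Each stage repeats one action $a$ for a number of queries inversely proportional to its uncertainty. It therefore suffices to bound $\Delta(a)$ by a multiple of the confidence width $h(a)$.

To choose $a$, the learner perturbs its estimates, solves the perturbed problem to get a candidate $b$, and moves from $u$ toward $b$ while it can certify safety. Let $\widetilde\Delta$ and $\widetilde g_i$ be the gap and slacks computed from the perturbed estimates. They are affine functions, and they differ from $\Delta$ and $g_i$ by at most a multiple $E$ of $h$.

\paragraph{Step 1: slack bounds the gap on the whole segment.}
We show that
\[
 \widetilde\Delta\le(1+2\kappa)\,\widetilde g_i\qquad\text{on }[u,b],\text{ for every }i.
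\]
Both sides are affine, so only the endpoints matter. At $b$, optimism makes the left side nonpositive and feasibility makes the right side nonnegative. At $u$, this is the inequality $\Delta(u)\le\kappa g_i(u)$ with room for estimation error.

\paragraph{Step 2: the learner stops where the slack is small.}
If the learner reaches $b$, then $\widetilde\Delta(a)\le0$. Otherwise some constraint $i$ stopped it, and then $\widetilde g_i(a)\le E(a)$. Either way, $\Delta(a)\le2(1+\kappa)E(a)$. The position of $a$ on the segment and the width at $b$ never enter.

\paragraph{Step 3: warm-up obeys the same bound.}
The learner plays $u$ as a warm-up only when $\Gamma<3E(u)$. In that case $\Delta(u)=\kappa\Gamma\le3\kappa E(u)$, so these stages go into the same sum as the others.

\section{Discussion and open questions}

The proof separates the cost of safety from the method of estimation. Lemma~\ref{lem:gap} covers Gaussian perturbations, global optimization over an ellipsoid (Remark~\ref{rem:global}), and the vertices of a polytope (Appendix~\ref{app:exchange}). We do not revisit the bomb model or the lower bounds of~\cite{ZWL26}. Nor does our argument settle the questions raised there of whether linear subproblems can attain the dimension dependence $d^{3/2}$, and whether the multiplicative factors $\sqrt{m+1}$ and $1+\kappa$ are necessary.

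\appendix
\section*{Appendix}
\paragraph{Roadmap.}
Appendix~\ref{app:qrs} specifies QRS-COLTS and contains the complete proof of its guarantee. Appendix~\ref{app:exchange} treats the basis-exchange algorithm and is not needed for the main theorem.

\section{QRS-COLTS: algorithm and proofs}\label{app:qrs}

\subsection{Algorithm and main guarantee}

\paragraph{The selection rule.}
The rule $\Select(\widehat\mu,h,B,P)$ takes a linear estimate
\[
 \widehat\mu(x)=\bigl(\ip{\widehat\theta}{x},\ip{\widehat\phi_1}{x},\dots,\ip{\widehat\phi_m}{x}\bigr),
\]
a norm $h$ on $\RR^d$, a number $B\ge1$, and a compact set $P\subseteq\RR^d$ of perturbations. Put $\widehat g_i(x)=\alpha_i-\ip{\widehat\phi_i}{x}$, and call $x$ \emph{certified} if $\widehat g_i(x)\ge h(x)$ for every $i$.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} \emph{Warm-up.} If $\min_i\widehat g_i(u)-h(u)<3Bh(u)$, return $u$.
\item\label{S2} \emph{Candidate.} Otherwise, choose $(p,b)\in P\times\cA$ to maximize $\ip{\widehat\theta+p}{b}$ subject to $\ip{\widehat\phi_i-p}{b}\le\alpha_i$ for every $i$.
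\item\label{S3} \emph{Scaling.} Return the certified point of $[u,b]$ closest to $b$.
\end{enumerate}
If \ref{S2} is infeasible or the segment has no certified point, the rule falls back to $u$. Ties may be broken arbitrarily. For finite $P$, step~\ref{S2} solves one linear subproblem for each $p\in P$ and keeps the best solution.

\paragraph{Parameters.}
Fix a stage-length constant $c>0$, called $c_{\mathrm{len}}$ in~\cite{ZWL26}. With $\pi_{\mathrm{opt}}=\Pr[\mathcal N(0,1)\ge1]$, the parameters of that paper are
\begin{gather*}
 \beta_s=1+\sqrt{s-1},\qquad
 K_s=\Bigl\lceil\frac1{\pi_{\mathrm{opt}}}\log\frac{\pi^2s^2}{\delta}\Bigr\rceil,\qquad
 S_{\max}=\min\Bigl\{T,\,1+\Bigl\lceil\frac{d\log(1+T^2/d)}{\log(1+c^2)}\Bigr\rceil\Bigr\},\\
 N_{\mathrm{Gauss}}=\frac{3S_{\max}}{\pi_{\mathrm{opt}}}\log\frac{\pi S_{\max}}{\delta},\qquad
 B=\sqrt d+\sqrt{2\log(2N_{\mathrm{Gauss}}/\delta)}>2.
\end{gather*}

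\begin{algorithm}[ht]
\caption{QRS-COLTS~\cite{ZWL26}}\label{alg:qrs}
\begin{algorithmic}[1]
\For{$s=1,2,\dots$, while queries remain}
\State $V_s\gets I+\sum_{j<s}n_j^2a_ja_j^\top$ and $h_s(x)\gets\beta_s\|x\|_{V_s^{-1}}$.
\State $\widehat\mu_s(x)\gets\sum_{j<s}n_j^2\,(a_j^\top V_s^{-1}x)\,y_j$. \Comment{ridge regression in each coordinate}
\State Draw independent $\zeta_1,\dots,\zeta_{K_s}\sim\mathcal N(0,I_d)$ and set $P_s\gets\{\beta_sV_s^{-1/2}\zeta_k:k\le K_s\}$.
\State $a_s\gets\Select(\widehat\mu_s,h_s,B,P_s)$. If $a_s\ne0$, set $n_s\gets\lceil c/\|a_s\|_{V_s^{-1}}\rceil$.
\State If $a_s=0$ or fewer than $q(n_s,s)$ queries remain, use all remaining queries at $a_s$ and stop.
\State $y_s\gets\mathrm{QME}(a_s,n_s,s)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:qrs} draws Gaussian vectors in warm-up stages too. They are unused there, so the actions have the same distribution as in~\cite{ZWL26}. Let $S\le T$ be the number of stages begun. Every stage before the last completes its call to QME.

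\begin{theorem}[Safety and regret of QRS-COLTS]\label{thm:main}
In the model of Section~\ref{sec:intro}, every run of Algorithm~\ref{alg:qrs} satisfies
\begin{equation}\label{eq:S}
 S-1\le\frac{d_\cA}{\log(1+c^2)}\log\Bigl(1+\frac{T^2}{(m+1)d_\cA}\Bigr).
\end{equation}
With probability at least $1-5\delta/3\ge1-3\delta$, every queried action is safe and
\begin{equation}\label{eq:regret}
 \Reg(T)\le12(c+1)\sqrt{m+1}\,\bar L\,B\,(1+\kappa)\,S^{3/2}.
\end{equation}
For fixed $c$, the right side is $\widetilde O\bigl(\sqrt{m+1}\,d^2\log^{3/2}(2T/\delta)\,(1+\kappa)\bigr)$.
\end{theorem}

\subsection{Detailed proofs}

\subsubsection{Stage count}

\begin{lemma}\label{lem:count}
Every run satisfies~\eqref{eq:S} and draws at most $N_{\mathrm{Gauss}}$ Gaussian vectors.
\end{lemma}

\begin{proof}
Each stage $s<S$ multiplies $\det V_s$ by $1+n_s^2\|a_s\|_{V_s^{-1}}^2\ge1+c^2$. By~\eqref{eq:q}, $\sum_{s<S}n_s\le T/\sqrt{m+1}$. Hence the positive semidefinite matrix $V_S-I$ has trace at most $T^2/(m+1)$, and its rank is at most $d_\cA$. For $k\in\{d_\cA,d\}$, the AM--GM inequality on the $k$ largest eigenvalues of $V_S$ gives
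\[
 (1+c^2)^{S-1}\le\det V_S\le\Bigl(1+\frac{T^2}{(m+1)k}\Bigr)^k.
\]
Taking $k=d_\cA$ proves~\eqref{eq:S}, and taking $k=d$ proves $S\le S_{\max}$. For $s\le S_{\max}$ we have $K_s\le1+2\pi_{\mathrm{opt}}^{-1}\log(\pi S_{\max}/\delta)\le N_{\mathrm{Gauss}}/S_{\max}$, which bounds the number of draws.
\end{proof}

\subsubsection{The good event}

Call an input $(\widehat\mu,h,B,P)$ \emph{valid} if
\begin{enumerate}[label=(V\arabic*)]
\item\label{V1} $\|\widehat\mu(x)-\mu(x)\|_\infty\le h(x)$ for all $x\in\RR^d$;
\item\label{V2} $|\ip px|\le Bh(x)$ for all $p\in P$ and $x\in\RR^d$;
\item\label{V3} $\ip{p^\star}{a^\star}\ge h(a^\star)$ for some $p^\star\in P$.
\end{enumerate}

\begin{lemma}\label{lem:event}
With probability at least $1-5\delta/3$, the input $(\widehat\mu_s,h_s,B,P_s)$ is valid at every stage.
\end{lemma}

\begin{proof}
\ref{V1} All QME outputs are accurate except with probability at most $\sum_s\delta_s=\delta$. Suppose they are, and fix a feedback coordinate $\ell$ with true parameter $w^\star$. Its ridge estimate $\widehat w=V_s^{-1}\sum_{j<s}n_j^2y_{j,\ell}\,a_j$ minimizes the nonnegative quadratic
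\[
 F(w)=\|w\|_2^2+\sum_{j<s}n_j^2\bigl(\ip w{a_j}-y_{j,\ell}\bigr)^2=F(\widehat w)+\|w-\widehat w\|_{V_s}^2.
\]
Thus $\|w^\star-\widehat w\|_{V_s}^2\le F(w^\star)\le s\le\beta_s^2$, and Cauchy--Schwarz gives~\ref{V1}.

\ref{V2} A perturbation $p=\beta_sV_s^{-1/2}\zeta$ satisfies $|\ip px|\le\|\zeta\|_2\,h_s(x)$. Write $B=\sqrt d+t$. Markov's inequality with $\EE[e^{\nu\|\zeta\|_2^2/2}]=(1-\nu)^{-d/2}$ and $\nu=1-d/B^2$ gives
\[
 \Pr[\|\zeta\|_2>B]\le(1+t/\sqrt d)^d\,e^{-t\sqrt d-t^2/2}\le e^{-t^2/2}=\frac{\delta}{2N_{\mathrm{Gauss}}}.
\]
By Lemma~\ref{lem:count} and a union bound, \ref{V2} ever fails with probability at most $\delta/2$.

\ref{V3} Given the earlier stages, the $K_s$ values $\ip p{a^\star}$ are independent centered Gaussians with standard deviation $h_s(a^\star)$. All are below $h_s(a^\star)$ with probability at most $(1-\pi_{\mathrm{opt}})^{K_s}\le\delta/(\pi^2s^2)$. These bounds sum to $\delta/6$.
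\end{proof}

\subsubsection{Safety and the stage gap}

\begin{lemma}[Gap--slack lemma]\label{lem:gap}
On a valid input, $\Select$ returns a safe action $a$ with
\[
 \Delta(a)\le3(1+\kappa)(B+1)\,h(a).
\]
\end{lemma}

\begin{proof}
The output is $u$ or a certified point, so it is safe by~\ref{V1}. Put $E=(B+1)h$. If \ref{S1} returns $u$, then \ref{V1} gives $\Gamma<(3B+2)h(u)\le3E(u)$, so $\Delta(u)=\kappa\Gamma\le3\kappa E(u)$ as required.

Otherwise $\widehat g_i(u)\ge(3B+1)h(u)$ for every $i$, and in particular $u$ is certified. By \ref{V1} and~\ref{V3}, the pair $(p^\star,a^\star)$ is feasible in~\ref{S2} and has value at least $\mu^\star$. So neither fallback occurs, and the chosen pair $(p,b)$ has value at least $\mu^\star$. Define
\[
 \widetilde\Delta(x)=\mu^\star-\ip{\widehat\theta+p}{x},\qquad
 \widetilde g_i(x)=\widehat g_i(x)+\ip px.
\]
By \ref{V1} and~\ref{V2}, these are within $E(x)$ of $\Delta(x)$ and $g_i(x)$, respectively. We claim that
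\begin{equation}\label{eq:gapslack}
 \widetilde\Delta(x)\le(1+2\kappa)\,\widetilde g_i(x)\qquad\text{for all }x\in[u,b]\text{ and all }i.
\end{equation}
Both sides are affine, so it suffices to check the endpoints. At $b$ we have $\widetilde\Delta(b)\le0\le\widetilde g_i(b)$. At $u$ we have $\Delta(u)\le\kappa g_i(u)$ and $\widetilde g_i(u)\ge(2B+1)h(u)\ge E(u)$, so
\[
 \widetilde\Delta(u)\le\kappa g_i(u)+E(u)\le\kappa\widetilde g_i(u)+(1+\kappa)E(u)\le(1+2\kappa)\,\widetilde g_i(u).
\]

If $a=b$, then $\widetilde\Delta(a)\le0$. If $a\ne b$, then $\widehat g_i(a)=h(a)$ for some $i$, since otherwise, by continuity, a point of the segment closer to $b$ would be certified. For this $i$, \ref{V2} gives $\widetilde g_i(a)\le E(a)$, and~\eqref{eq:gapslack} gives $\widetilde\Delta(a)\le(1+2\kappa)E(a)$. In both cases $\Delta(a)\le\widetilde\Delta(a)+E(a)\le2(1+\kappa)E(a)$.
\end{proof}

\subsubsection{Main regret theorem}

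\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:count} gives~\eqref{eq:S}. Let $Q_s$ be the number of queries made in stage $s$. If $a_s\ne0$, then $n_s\|a_s\|_{V_s^{-1}}\le c+1$ because $\|a_s\|_{V_s^{-1}}\le1$, so~\eqref{eq:cost} yields
\[
 Q_s\,h_s(a_s)\le(c+1)\sqrt{m+1}\,\bar L\,\beta_s.
\]
This also holds if $a_s=0$, as the left side then vanishes. On the event of Lemma~\ref{lem:event}, Lemma~\ref{lem:gap} shows that every $a_s$ is safe and that
\[
 \Reg(T)=\sum_{s\le S}Q_s\Delta(a_s)\le3(1+\kappa)(B+1)(c+1)\sqrt{m+1}\,\bar L\sum_{s\le S}\beta_s.
\]
Now $B+1\le2B$ and $\beta_s\le2\sqrt S$ give~\eqref{eq:regret}. The stated rate follows from $S\le S_{\max}=O(d\log(2T))$ and $B=\sqrt d+O(\sqrt{\log(2S_{\max}/\delta)})$.
\end{proof}

\begin{remark}[Comparison with the original statement]
The explicit bound in~\cite[Theorem~B.14]{ZWL26} is
\[
 O\bigl((c+1)\sqrt{m+1}\,\bar L\,B\,C_\Delta\,S^{3/2}\bigr)+T_{\mathrm{warm}}\Delta(u),\qquad
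 C_\Delta=\frac{(B+1)(3B-2)}{B(2B-3)}+\frac{3(B+1)}{2B-3}\,\kappa,
\]
where $T_{\mathrm{warm}}$ is the number of warm-up queries. Since $C_\Delta\ge\frac32(1+\kappa)$, \eqref{eq:regret} implies this bound even with its second term deleted.

That theorem also quotes an estimate of $T_{\mathrm{warm}}$ itself. It plays no part above, but we include the geometric-series argument of~\cite{ZWL26} to cover the whole statement. On the good event, a warm-up stage has $\Gamma<(3B+2)h_s(u)\le4Bh_s(u)$. Hence $u\ne0$, and at such a stage $r_s=1/\|u\|_{V_s^{-1}}$ satisfies $r_s<4B\beta_S/\Gamma$ and $n_s\le(c+1)r_s$. The sequence $r_s$ never decreases, and after a completed warm-up stage the Sherman--Morrison formula gives $r_{s+1}^2=r_s^2+n_s^2\ge(1+c^2)r_s^2$. Summing~\eqref{eq:cost} backward from the last warm-up stage gives
\[
 T_{\mathrm{warm}}\le\frac{4(c+1)}{1-(1+c^2)^{-1/2}}\,\sqrt{m+1}\,\bar L\,\frac{B\beta_S}{\Gamma}.
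\]
\end{remark}

\begin{remark}[Global optimization]\label{rem:global}
Take $P_s=\{p:\|p\|_{V_s}\le\beta_s\}$ and $B=2$ in Algorithm~\ref{alg:qrs}. Since $\max_{p\in P_s}\ip px=h_s(x)$, this is the global-optimization variant of~\cite{ZWL26}, and \ref{V2} and~\ref{V3} always hold. The same proof gives safety and~\eqref{eq:regret} with $B=2$, with probability at least $1-\delta$. This recovers the $d^{3/2}$ bound of~\cite[Theorem~B.17]{ZWL26}.
\end{remark}

\section{An additional regret bound by basis exchange}\label{app:exchange}

Algorithm~\ref{alg:exchange} stores a basis of $\RR^d$ in the columns of a matrix $W$, and estimates of $\mu$ at these vectors in the columns of a matrix $Y$. It extends the estimates linearly and replaces one basis vector per stage.

\begin{algorithm}[ht]
\caption{Safe basis exchange}\label{alg:exchange}
\begin{algorithmic}[1]
\State $W\gets I_d$ and $Y\gets0\in\RR^{(m+1)\times d}$.
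\For{$s=1,2,\dots$, while queries remain}
\State $\widehat\mu(x)\gets YW^{-1}x$, \ $h(x)\gets d\,\|W^{-1}x\|_\infty$, \ $P\gets\{\pm d\,W^{-\top}e_k:k\le d\}$.
\State $a\gets\Select(\widehat\mu,h,1,P)$ and $z\gets W^{-1}a$.
\State If $a\ne0$, choose $j$ maximizing $|z_j|$ and set $n\gets\lceil2/|z_j|\rceil$.
\State If $a=0$ or fewer than $q(n,s)$ queries remain, use all remaining queries at $a$ and stop.
\State $y\gets\mathrm{QME}(a,n,s)$. Replace column $j$ of $W$ by $na$ and column $j$ of $Y$ by $ny$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exchange}
In the model of Section~\ref{sec:intro}, Algorithm~\ref{alg:exchange} begins at most $1+d\log_2T$ stages. With probability at least $1-\delta$, every queried action is safe and
\[
 \Reg(T)\le24\sqrt{m+1}\,\bar L\,(1+\kappa)\,d\,(1+d\log_2T).
\]
\end{theorem}

\begin{proof}
\emph{Stage count.} An exchange multiplies $|\det W|$ by $n|z_j|\ge2$, so $W$ stays invertible. Every column has norm at most $T$, because $n\le q(n,s)\le T$ at each exchange. Hadamard's inequality gives $|\det W|\le T^d$, so there are at most $d\log_2T$ exchanges.

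\emph{Validity.} With probability at least $1-\delta$, all QME outputs are accurate. Then $\|Ye_k-\mu(We_k)\|_\infty\le1$ for every $k$ throughout the run. For the initial columns this follows from the norm bounds on the parameters, and for the new ones from accuracy. By linearity, $\|\widehat\mu(x)-\mu(x)\|_\infty\le\|W^{-1}x\|_1\le h(x)$, which is~\ref{V1}. Conditions \ref{V2} and~\ref{V3} hold with $B=1$ because $P=-P$ and $\max_{p\in P}\ip px=h(x)$.

\emph{Regret.} By Lemma~\ref{lem:gap}, each action $a$ is safe and has $\Delta(a)\le6(1+\kappa)d\,\|z\|_\infty$. In particular, $a=0$ adds no regret. If $0<|z_j|\le2$, then $n|z_j|\le4$, so $n\Delta(a)\le24(1+\kappa)d$. If $|z_j|>2$, the same bound holds because $n=1$ and $\Delta(a)\le1$. By~\eqref{eq:cost}, each stage therefore adds at most $24\sqrt{m+1}\,\bar L\,(1+\kappa)d$ to the regret.
\end{proof}

\end{document}
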